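# Reconciling Predictors for Downstream Decisions with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two predictors of a label in $[0,1]^d$ can be equally accurate and still recommend different actions. Du, Ngo and Wu asked for an update that makes their best responses agree, up to margin $\alpha$ and mass $\eta$, without raising either Brier score and without raising any of $m$ downstream losses by more than a tolerance $\epsilon$. We show that the sample complexity of this task, at confidence $1-\delta$, is

$$\Theta\left(\frac{d^2\ln(m/\delta)}{\epsilon^2}+\frac{d^2\ln(1/\delta)}{\alpha^2\eta}\right)$$

for any number of actions. The upper bound holds for all parameters. The lower bound holds for $d\ge8$, $9\le m\le2^d$ and small tolerances. Our algorithm runs in polynomial time, outputs deterministic predictors, and takes $O(\log(d/(\epsilon\eta)))$ rounds in place of $O(d^2/(\alpha^2\eta))$. On every loss, both outputs compete with the better input. For multi-class classification, logarithmic factors replace $d^2$. We also show that the decision-loss guarantee stated for the earlier algorithm can fail when there are two losses.

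## 1 Introduction

A risk model often serves several decision-makers. In a hospital, one department may use it to order tests and another to plan admissions, each with its own costs. Suppose the hospital holds two such models, and they recommend different actions for many patients. It would like to settle the conflict on validation data, provided that neither model loses accuracy and no department is left noticeably worse off.

Du, Ngo and Wu [2024] formalized this problem and proposed an algorithm called ReDCal. Their main theorem bounds its number of rounds, its Brier scores, its downstream losses and its remaining disagreement. A finite-sample version follows by counting the possible outputs. We give an algorithm with guarantees of the same four kinds, and we show that its sample size cannot be improved by more than a constant factor. The table compares the results for $m$ losses with $K$ actions each.

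| | Du, Ngo and Wu | This paper |
|---|---|---|
| Rounds | $O(d^2/(\alpha^2\eta))$ | $\lceil\log_{16}\max\{1/\eta,2d/\epsilon\}\rceil$ |
| Brier scores | do not increase | do not increase |
| Decision loss compared with | the model's own input (can fail for $m\ge2$) | the better input for each loss |
| Mass at most $\eta$ for | each disagreement event | the union of all disagreement events |
| Samples | $\tilde O\Big(\frac{d^{12}(d+\ln m)K^4}{\epsilon^4\alpha^8\eta^4}\Big)$ (see Section 2.4) | $O\Big(\frac{d^2\ln(m/\delta)}{\epsilon^2}+\frac{d^2\ln(1/\delta)}{\alpha^2\eta}\Big)$ |
| Lower bound | none | matching |

Losses take values in $[0,d]$, so our bound has no dependence on the dimension once $\alpha$ and $\epsilon$ are measured relative to that range.

**Overview of Paper.**

- Section 2 states the problem and gives a two-loss counterexample to the guarantee stated for ReDCal.
- Section 3.1 presents the algorithm. Each round learns a common target predictor on the unsettled region and moves each model toward it by a step whose Brier gain is certified by the data. The bound on the unsettled mass then drops by a factor of 16.
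- Section 3.2 bounds the sample size.
- Section 4 gives the matching lower bound.

### 1.1 Related Work

**Model multiplicity.** Roth, Tolbert and Weinstein [2023] introduced reconciliation for binary outcomes. Behzad et al. [2025] and Haghighat, Anahideh and Rudin [2026] study it in applications. The closest work to ours is Du, Ngo and Wu [2024], from which we take the problem and the idea of recalibrating where the models conflict. Globus-Harris et al. [2025] ensemble models for downstream linear optimization. Eaton et al. [2026] ask when independently trained models already agree. To our knowledge, the sample complexity of reconciliation with downstream losses was open.

**Calibration and outcome indistinguishability.** Decision calibration is due to Zhao et al. [2021]. Tang et al. [2025] obtain dimension-free bounds for it under smoothed best responses, whereas our decision-makers respond exactly. We pass from residual tests to decision losses by the argument of Gopalan et al. [2023].

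Noarov and Roth [2026] learn a deterministic predictor of a scalar label that passes a finite family $\mathcal T$ of tests to accuracy $\epsilon$, using $\tilde O(\log|\mathcal T|/\epsilon^2)$ samples. We share three devices with their construction: hints at repeated feature values, a lexicographic order, and random seeds fixed during training. Our Proposition 3.2 handles vector labels, loses no logarithmic factor, and allows a different accuracy for each test. Its forecasting step is an expected variational inequality, as in the defensive-forecasting reduction of Farina and Perdomo [2026]. Its weight update is a variant of optimistic exponential weights with a second-order correction [Steinhardt and Liang, 2014]. Testing a finite menu of post-processing rules in advance also appears in Lu, Noarov and Roth [2026]. These methods give additive errors. Obtaining no Brier increase at all, at the rate $1/(\alpha^2\eta)$, requires the outer procedure of Section 3.1.

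Rivkin, Okoroafor and Kim [2026] prove lower bounds for multi-class omniprediction over infinite loss classes by forcing the learner to recover hidden signs. One part of our lower bound uses the same principle, with a construction that must also rule out leaving each model's decisions unchanged.

## 2 Problem Formulation

**Notation.** A pair $(x,y)$ is drawn from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal P$, and $\mu$ is the law of $x$. A predictor is a measurable map $f:\mathcal X\to\mathcal P$. In *regression*, $\mathcal P=[0,1]^d$. This is the general setting of Du, Ngo and Wu, and it covers one-hot labels. In *classification*, $\mathcal P$ is the probability simplex in $\mathbb R^d$ with $d\ge2$. The letter $C$ denotes a sufficiently large universal constant.

### 2.1 Model Evaluation

The Brier score of $f$ is $B(f)=\mathbb E\|f(x)-y\|_2^2$. With $f^*(x)=\mathbb E[y\mid x]$, we have

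$$B(f)=B(f^*)+\mathbb E\|f(x)-f^*(x)\|_2^2.\tag{1}$$

### 2.2 Downstream Decision-Making Tasks and Loss Functions

We are given a family $\mathcal L$ of at most $m$ losses on $K\ge2$ actions. Each has the form $\ell(y,a)=\langle y,\ell_a\rangle$ with $\ell_a\in[0,1]^d$. The best response $\pi_\ell(p)$ is the least action minimizing $\langle p,\ell_a\rangle$. The decision loss of $f$ is $L_\ell(f)=\mathbb E\,\ell(y,\pi_\ell(f(x)))$.

### 2.3 Calibration

A *test* is a measurable map $v:\mathcal X\times\mathcal P\to\mathcal V$. Its residual for a predictor $h$ is $\langle v(x,h(x)),y-h(x)\rangle$. The set $\mathcal V$ and four constants depend on the setting.

| | $\mathcal V$ | $R$ | $\Gamma$ | $\kappa$ | $J$ |
|---|---|---|---|---|---|
| Regression | Euclidean ball of radius $1/\sqrt d$ | $d$ | $1$ | $1$ | $1$ |
| Classification | convex hull of all $(\ell_a-\ell_{a'})/2$ | $2$ | $d$ | $\ln(2mK)$ | $\ln(8d/\min\{\alpha,\epsilon\})$ |

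Define the seminorm $\|z\|=\max_{v\in\mathcal V}\langle v,z\rangle$. In regression it equals $\|z\|_2/\sqrt d$. In both settings $\mathcal V$ is symmetric, and

$$\|p-p'\|\le1\ \text{ for }p,p'\in\mathcal P,\qquad \frac{\ell_a-\ell_{a'}}R\in\mathcal V,\qquad \|z\|\le\frac{\Gamma\|z\|_2}{\sqrt d}.\tag{2}$$

### 2.4 Limitations of Prior Works

Numbered references to Du, Ngo and Wu follow the May 2024 arXiv version. ReDCal selects the disagreement event of largest mass (Definition 3.1 below). On that event, it shifts the model with the worse estimate of the loss gap by its mean residual. It then decision-calibrates that model on the event, to tolerance $\beta$.

**Several losses.** Their Theorem 3.2(3) states that $T_i$ such updates raise each $L_\ell(f_i)$ by at most $T_i\beta\sqrt dK$. The proof (Lemma B.3) uses that the old best response is constant on the selected event. This is guaranteed only for the loss that defines the event.

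**Proposition 2.1.** *There is an instance with $d=K=m=2$ on which, for all $\alpha<1/10$, $\eta<1$ and $\beta>0$, ReDCal makes one update and raises a decision loss by $1/10$.*

*Proof.* Let $x$ be uniform on $\{0,1\}$, and let the binary label equal $x$. Identify a prediction with the probability $p$ that it gives to label 1. Under $\ell^c$, action 1 costs $c$ on label 0, action 0 costs $1-c$ on label 1, and the other costs vanish. The best response is 1 exactly when $p>c$, with margin $|p-c|$. Take

$$\mathcal L=\{\ell^{1/5},\ell^{2/5}\},\qquad (f_1(0),f_1(1))=(3/20,\,5/20),\qquad f_2\equiv1/2.$$

The largest disagreement event is the whole space, for $\ell^{2/5}$. Since $f_2$ is unbiased there, $f_1$ is shifted to $(9/20,11/20)$. All best responses now equal 1 and the mean residual is zero, so both loops halt. The loss of the first model under $\ell^{1/5}$ has risen from $0$ to $1/10$. ∎

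This contradicts the stated bound whenever $\beta<1/30$.

**Sample size.** To keep the stated increase below $\epsilon$, their Remark 3.3 takes $\beta$ of order $\epsilon\alpha^2\eta/(d^{5/2}K)$. The explicit bounds in their Appendix C bring the sampling error below $\beta$ with $\tilde O(d^2(d+\ln m)/\beta^4)$ samples. This gives the entry in the table of Section 1. The summary condition printed in their Theorem 3.4 is linear in $1/\beta$, which is less than those bounds support.

## 3 Reconcile for Decision Making

**Definition 3.1** (after Du, Ngo and Wu). For predictors $g_1,g_2$ and actions $a_1\ne a_2$, the *disagreement event* $E_{\ell,a_1,a_2}$ is the set of $x$ with $\pi_\ell(g_1(x))=a_1$, $\pi_\ell(g_2(x))=a_2$ and

$$\max\{\langle g_1(x),\ell_{a_2}-\ell_{a_1}\rangle,\ \langle g_2(x),\ell_{a_1}-\ell_{a_2}\rangle\}>\alpha.$$

The pair $(g_1,g_2)$ is a *valid reconciliation* of $(f_1,f_2)$ if, for all $i$, all $\ell\in\mathcal L$ and all $a_1\ne a_2$,

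$$B(g_i)\le B(f_i),\qquad L_\ell(g_i)\le L_\ell(f_i)+\epsilon,\qquad \mu(E_{\ell,a_1,a_2})\le\eta.$$

Throughout, $\alpha,\epsilon\in(0,R]$, $\eta\in(0,1)$ and $\delta\in(0,1/2]$.

### 3.1 The Reconcile Procedure

The algorithm sees $x$ only through the pair of original predictions. We therefore identify $x$ with that pair and order $\mathcal X=\mathcal P^2$ lexicographically.

Fix a region $E\subseteq\mathcal X$, a positive number $\bar\mu\ge\mu(E)$ and a budget $N\ge1$. Write $\bar{\mathbb E}[X]=\mathbb E[X\mathbf 1_E]/\bar\mu$. A *batch* is obtained by drawing $\mathrm{Poisson}(N/\bar\mu)$ fresh examples and keeping those with $x\in E$. Its size is Poisson with mean at most $N$.

The first subroutine runs an online forecaster through the feature space in increasing order. The prediction at $x$ uses the weights accumulated before $x$, so no averaging over iterates is needed. A second batch supplies hints at feature values that repeat.

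**Algorithm 1 (Sweep).** *Input:* $E,\bar\mu,N,\delta$, and finitely many tests $v_j$ with weights $\omega_j>0$ satisfying $\sum_j\omega_j\le1$.

1. Put $\Lambda_j=\ln(4/(\omega_j\delta))$, $s_j=\sqrt{\Lambda_j/(\kappa N)}$, $\theta_j=288\kappa s_j^2$ and $W_j^0=\omega_j$. Discard the tests with $\theta_j>1/2$. If none remain, return a constant predictor.
2. Draw two batches $H,S$ and independent uniform seeds $U_1,U_2,\dots$. Let $x_1<\dots<x_q$ be the distinct feature values in the two batches. Let $H_x,S_x$ be their multisets of labels at $x$.
3. For $r=1,\dots,q+1$:

   (a) For $x\in E$ with $x_{r-1}<x\le x_r$, ignoring undefined endpoints, define $h(x)$ as follows. Put
   $$\lambda_j=W_j^{r-1}e^{-\theta_j|H_x|},\qquad A_j(p)=s_j\sum_{y\in H_x}\langle v_j(x,p),y-p\rangle,$$
   $$Z(p)=\sum_j\lambda_je^{A_j(p)},\qquad G(p)=\frac1{Z(p)}\sum_j\lambda_je^{A_j(p)}s_jv_j(x,p).$$
   Let $Q=\lceil4d^2(N+|H_x|)^2\rceil$. From a fixed $p_1\in\mathcal P$, iterate $p_{l+1}=\mathrm{proj}_{\mathcal P}(p_l+G(p_l)/\sqrt Q)$. Use $U_r$ to select $h(x)$ from $p_1,\dots,p_Q$ with probabilities proportional to $1/Z(p_l)$.

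   (b) If $r\le q$, take $x=x_r$ and $p=h(x_r)$, and set
   $$Y_j=s_j\sum_{y\in S_x}\langle v_j(x,p),y-p\rangle,\qquad W_j^r=\frac{\lambda_je^{Y_j}}{\cosh(Y_j-A_j(p))}.$$

*Output:* the function $h$. It is stored through the sorted feature values, weights, hints and seeds, and is evaluated by step 3(a).

**Proposition 3.2.** *With probability at least $1-\delta$, the deterministic predictor $h$ satisfies, for all $j$,*

$$\bar{\mathbb E}\langle v_j(x,h(x)),y-h(x)\rangle\le C\sqrt{\kappa\Lambda_j/N}.$$

Replacing a model by $h$ could raise its Brier score. We move it toward $h$ by a proximal step instead. For $f,p\in\mathcal P$ and $\tau>0$, let $g_\tau(f,p)$ attain

$$\Psi_\tau(f,p)=\min_{g\in\mathcal P}\Big\{\frac{\|g-f\|_2^2}{2d\tau}+\|g-p\|\Big\}.$$

By first-order optimality at $g=g_\tau(f,p)$, some $u\in\mathcal V$ satisfies

$$\langle u,g-p\rangle=\|g-p\|,\qquad \Big\langle\frac{g-f}{d\tau}+u,\ y-g\Big\rangle\ge0\quad\text{for all }y\in\mathcal P.\tag{3}$$

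Let $u_\tau(f,p)$ be the one of least Euclidean norm.

Each model also carries a *reference predictor* $b_i$. It equals the model on the settled region. Elsewhere it records the decisions that later rounds must compete with.

**Algorithm 2 (Round).** *Input:* models $f_1,f_2$, references $b_1,b_2$, a region $E$ with bound $\bar\mu$, and tolerances $\rho,\sigma,\delta$.

1. For $0\le k\le k_{\max}=\lceil\log_2(2^9\Gamma^2/\rho^2)\rceil$, put $\tau_k=2^k\rho/\Gamma^2$ and $g_{i,k}(x,p)=g_{\tau_k}(f_i(x),p)$. Put $g_{i,-1}(x,p)=f_i(x)$.
2. Call $(x,p)$ *$(i,k)$-close* if $\|g_{i,k}(x,p)-p\|\le\rho$. In regression with $k\ge0$, require $g_{i,k}(x,p)=p$ instead. Let $b_{i,k}(x,p)$ equal $g_{i,k}(x,p)$ at close pairs and $p$ at all others.
3. Form two families of tests.
   - The *Brier tests* are $u_{\tau_k}(f_i(x),p)$ for $i\in\{1,2\}$ and $k\ge0$. Their weights $\omega_{i,k}$ are $2^{-k-3}$ in regression and $1/(4k_{\max}+4)$ in classification.
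   - The *decision tests* are $\big(\ell_{\pi_\ell(b_{i,k}(x,p))}-\ell_{\pi_\ell(b_{i'}(x))}\big)/R$ for $\ell\in\mathcal L$, $i,i'\in\{1,2\}$ and $k\ge-1$. In regression, $b_{i,k}(x,p)=p$ for all $k\ge0$, so we list only $k\in\{-1,0\}$. The listed tests share weight $1/2$ equally.
4. Obtain $h$ from Algorithm 1 with confidence parameter $\delta/2$ and
   $$N=C\kappa\Big(\frac{\ln(J/\delta)}{\rho^2}+\frac{\ln(mJ/\delta)}{\sigma^2}\Big).$$
5. Compute $\hat\psi_{i,k}=\frac1N\sum\Psi_{\tau_k}(f_i(x),h(x))$, summing over a third batch. Put $\beta_k=2^{-10}\rho\sqrt{k+1}$ in regression and $\beta_k=2^{-10}\rho$ in classification. Let $k_i+1$ be the least $k\ge0$ with $\hat\psi_{i,k}<3\beta_k$. If there is none, put $k_i=-1$.
6. On $E$, set $f_i'(x)=g_{i,k_i}(x,h(x))$ and $b_i'(x)=b_{i,k_i}(x,h(x))$. Leave both unchanged off $E$. Let $E'$ be the set of $x\in E$ such that $(x,h(x))$ is not $(i,k_i)$-close for some $i$.

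*Output:* $f_1',f_2',b_1',b_2',E'$.

**Algorithm 3 (Reconcile by Sweeping).** Start from $f_i^0=b_i^0=f_i$ and $E^0=\mathcal X$. Put

$$T_0=\lceil\log_{16}(1/\eta)\rceil,\qquad T=\lceil\log_{16}\max\{1/\eta,\,2R/\epsilon\}\rceil.$$

For $t=0,\dots,T-1$, obtain $(f_i^{t+1},b_i^{t+1},E^{t+1})$ from $(f_i^t,b_i^t,E^t)$ by Algorithm 2, with $\bar\mu=16^{-t}$ and

$$\sigma_t=\frac{8^{t-1}\epsilon}R,\qquad \rho_t=\begin{cases}\min\{\sigma_t,\alpha/(2R)\}&t<T_0,\\ \sigma_t&t\ge T_0,\end{cases}\qquad \delta_t=\frac\delta{16}\big(2^{-t}+2^{-|T_0-t|}\big).$$

Output $(f_1^T,f_2^T)$.

**Theorem 3.3.** *For every $\mathcal D$, $f_1,f_2$ and $\mathcal L$, Algorithm 3 outputs deterministic predictors such that, with probability at least $1-\delta/2$:*

1. *The number of rounds is $T=\lceil\log_{16}\max\{1/\eta,2R/\epsilon\}\rceil$.*
2. *For $i\in\{1,2\}$,*
   $$B(f_i^T)\le B(f_i)-\frac12\sum_{t<T}\mathbb E\|f_i^{t+1}(x)-f_i^t(x)\|_2^2.$$
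3. *For $i\in\{1,2\}$ and all $\ell\in\mathcal L$,*
   $$L_\ell(f_i^T)\le\min\{L_\ell(f_1),L_\ell(f_2)\}+\epsilon.$$
4. *Outside a set of mass at most $\eta$, we have $\|f_1^T(x)-f_2^T(x)\|\le\alpha/R$. The union of all disagreement events of the outputs therefore has mass at most $\eta$.*

**Remark 3.4.** In regression the seminorm does not depend on $\mathcal L$. Part 4 then holds for the union over all losses with $\ell_a\in[0,1]^d$, including losses the algorithm was not given.

Proposition 3.2 is proved in Appendix A, and Theorem 3.3 in Appendix B.

### 3.2 Finite Sample Analysis

**Theorem 3.5.** *Suppose Algorithm 3 takes its examples from an i.i.d. dataset, independent of $f_1,f_2$, of size*

$$n\ge C\kappa R^2\Big(\frac{\ln(mJ/\delta)}{\epsilon^2}+\frac{\ln(J/\delta)}{\alpha^2\eta}\Big).$$

*With probability at least $1-\delta$, it does not exhaust the dataset and all conclusions of Theorem 3.3 hold. With unit-cost real arithmetic, training and evaluation take time polynomial in $n,m,K,d$.*

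In regression, $\kappa=J=1$, so the bound does not involve $K$. In classification, the number of classes enters only through $\ln J$, which is doubly logarithmic in $d$. The proof is in Appendix B.

## 4 Lower Bounds

The lower bound applies to the requirements of Definition 3.1, which are weaker than the conclusions of Theorem 3.3.

**Theorem 4.1.** *There is a universal $c>0$ for which the following holds in both settings. Let $d\ge8$, $m\ge9$, $K\ge2$, $\alpha,\epsilon\le cR$, $\eta\le1/4$ and $\delta\le1/8$. Suppose a possibly randomized algorithm uses $n$ examples and, on every instance, returns a valid reconciliation with probability at least $1-\delta$. Then*

$$n\ge cR^2\Big(\frac{\min\{d,\ln m\}+\ln(1/\delta)}{\epsilon^2}+\frac{\ln(1/\delta)}{\alpha^2\eta}\Big).$$

The proof is in Appendix C. Together with Theorem 3.5, it determines the rate.

**Corollary 4.2.** *In this range of parameters, if $m\le2^d$, the minimax sample complexity of reconciliation for labels in $[0,1]^d$ is*

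$$\Theta\Big(\frac{d^2\ln(m/\delta)}{\epsilon^2}+\frac{d^2\ln(1/\delta)}{\alpha^2\eta}\Big).$$

*In classification it is the same expression without $d^2$, up to a factor $O(\kappa\ln(2J))$.*

## 5 Conclusion

The cost of reconciliation is a sum of two terms. Protecting the decision-makers costs $(R/\epsilon)^2\ln(m/\delta)$ samples. Reaching agreement with no loss of accuracy costs $(R/\alpha)^2\ln(1/\delta)/\eta$ samples. In the general setting, deterministic predictors attain this sum up to a constant. A logarithmic gap remains for classification. We do not claim that the number of rounds or the running time is optimal.

## References

- T. Behzad, S. Casacuberta, E. Diana, A. Tolbert. Reconciling predictive multiplicity in practice. arXiv:2501.16549, 2025.
- A. Y. Du, D. Ngo, Z. S. Wu. Reconciling model multiplicity for downstream decision making. arXiv:2405.19667, 2024; ICLR 2025.
- E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. B. Sengupta, J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.
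- G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.
- I. Globus-Harris, V. Gupta, M. Kearns, A. Roth. Model ensembling for constrained optimization. FORC 2025.
- P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
- P. Haghighat, H. Anahideh, C. Rudin. Resolving predictive multiplicity for the Rashomon set. arXiv:2601.09071, 2026.
- J. Lu, G. Noarov, A. Roth. Calibrated multiaccuracy: deterministic and randomized sample complexity. arXiv:2611.03305, 2026.
- G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- J. Rivkin, P. Okoroafor, M. P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
- A. Roth, A. Tolbert, S. Weinstein. Reconciling individual probability forecasts. FAccT 2023.
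- J. Steinhardt, P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML 2014.
- J. Tang, J. Wu, Z. S. Wu, J. Zhang. Dimension-free decision calibration for nonlinear loss functions. arXiv:2504.15615, 2025.
- S. Zhao, M. P. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. NeurIPS 2021.

## A Proofs of Section 3.1: The Sweep

We use two facts about batches. First, two independent batches can be generated by drawing one pool of twice the intensity and assigning each point by a fair coin. Second, a Poisson variable $M$ with mean at most $N'$ satisfies

$$\mathbb E e^{uM}\le\exp(N'(e^u-1))\le e^{2uN'}\qquad(0\le u\le1).\tag{4}$$

**Lemma A.1.** *Let $y_1,\dots,y_M\in\mathcal P$, and let $\xi_1,\dots,\xi_M$ be independent uniform signs. Put $\Delta=\sup_{p\in\mathcal P}\|\sum_i\xi_i(y_i-p)\|$. Then $\mathbb E\cosh^2(s\Delta)\le\exp(144\kappa s^2M)$ for all $s\ge0$.*

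*Proof.* Fix $p_0\in\mathcal P$. By (2),

$$\Delta\le\Big\|\sum_i\xi_i(y_i-p_0)\Big\|+\Big|\sum_i\xi_i\Big|.$$

In regression the norm is Euclidean, so the first term has mean at most $\sqrt M$. In classification it is a maximum of at most $mK^2$ signed sums with coefficients in $[-1,1]$, so its mean is at most $\sqrt{2M\ln(mK^2)}$. In both cases $\mathbb E\Delta\le3\sqrt{\kappa M}$.

Changing one sign changes $\Delta$ by at most 2. McDiarmid's inequality gives $\Pr[\Delta>3\sqrt{\kappa M}+u]\le e^{-u^2/(2M)}$. Hence, for every integer $l\ge1$,

$$\mathbb E\Delta^{2l}\le2^{2l-1}\big((9\kappa M)^l+(2M)^l\,l!\big)\le(36\kappa Ml)^l.$$

Now use $\cosh^2u\le\cosh2u$, expand the power series, and apply $(2l)!\ge l!\,l^l$. ∎

**Lemma A.2.** *For all real $A,Y$, we have $e^Y/\cosh(Y-A)\le\cosh(Y-A)+Ye^A$.*

*Proof.* Put $z=Y-A$. The left side equals $e^A(1+\tanh z)$. Since $1+u\le e^u$,

$$e^A(1+\tanh z)-Ye^A=e^A(1+\tanh z-z-A)\le e^{\tanh z-z}.$$

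It remains to show $\tanh z-z\le\ln\cosh z$. For $z\ge0$ the left side is nonpositive. For $z=-w\le0$, both sides vanish at $w=0$, and their derivatives in $w$ satisfy $\tanh^2w\le\tanh w$. ∎

**Lemma A.3.** *In step 3(a), let $p=h(x)$, and take expectations over $U_r$ alone. For every $y\in\mathcal P$,*

$$\mathbb E\big[Z(p)\langle G(p),y-p\rangle\big]\le\frac1N\sum_j\lambda_j.$$

*Proof.* Projection is nonexpansive, so

$$\|p_{l+1}-y\|_2^2\le\|p_l-y\|_2^2-\frac2{\sqrt Q}\langle G(p_l),y-p_l\rangle+\frac{\|G(p_l)\|_2^2}Q.$$

Both $\|p_1-y\|_2^2$ and $\|G(p_l)\|_2^2$ are at most $d$. Summing gives $\sum_{l\le Q}\langle G(p_l),y-p_l\rangle\le d\sqrt Q$. The selection probabilities are proportional to $1/Z(p_l)$, so $\mathbb EZ(p)=Q/\sum_lZ(p_l)^{-1}$ and

$$\mathbb E\big[Z(p)\langle G(p),y-p\rangle\big]\le\frac d{\sqrt Q}\,\mathbb EZ(p)\le\frac{\mathbb EZ(p)}{2(N+|H_x|)}.\tag{5}$$

The inequality $e^A\le1+Ae^A$ gives

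$$Z(p)\le\sum_j\lambda_j+\sum_{y\in H_x}Z(p)\langle G(p),y-p\rangle.$$

By (5), the last sum has mean at most $\mathbb EZ(p)/2$. Thus $\mathbb EZ(p)\le2\sum_j\lambda_j$. Substitute this into (5). ∎

### A.1 Proof of Proposition 3.2

Put $\phi_j(x,y)=\langle v_j(x,h(x)),y-h(x)\rangle\in[-1,1]$. A discarded test has $\Lambda_j/N>1/576$, so its bound is trivial. Every remaining test has $\theta_j\le1/2$ and $s_j\le1$.

*Step 1: the total weight stays bounded.* Condition on the pool of $H$ and $S$. Say it has $M$ points, of which $M_r$ lie at $x_r$. Let $\Delta_r$ be the variable of Lemma A.1 for the labels at $x_r$, with sign $+1$ for $S$ and $-1$ for $H$. Whichever $p=h(x_r)$ is selected, $|Y_j-A_j(p)|\le s_j\Delta_r$. Lemma A.2 therefore gives

$$\sum_jW_j^r\le\sum_jW_j^{r-1}e^{-\theta_j|H_{x_r}|}\cosh(s_j\Delta_r)+\sum_{y\in S_{x_r}}Z(p)\langle G(p),y-p\rangle.\tag{6}$$

Condition also on the coins and seeds at earlier locations. These determine $W^{r-1}$. The count $|H_{x_r}|$ is binomial, so

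$$\mathbb Ee^{-2\theta_j|H_{x_r}|}=\Big(\frac{1+e^{-2\theta_j}}2\Big)^{M_r}\le e^{-\theta_jM_r/2}.$$

Lemma A.1 gives $\mathbb E\cosh^2(s_j\Delta_r)\le e^{\theta_jM_r/2}$. By Cauchy–Schwarz, the first sum in (6) has mean at most $\sum_jW_j^{r-1}$. By Lemma A.3, applied given the coins at $x_r$, the second has mean at most $(M_r/N)\sum_jW_j^{r-1}$. Iterating over $r$, removing the conditioning and using (4), we obtain

$$\mathbb E\sum_jW_j^q\le\mathbb Ee^{M/N}\le e^4.$$

*Step 2: the empirical residual.* Unwinding the updates gives

$$\exp\Big(s_j\sum_S\phi_j\Big)\le\frac{W_j^q}{\omega_j}\cdot e^{\theta_j|H|}\cdot\prod_r\cosh(s_j\Delta_r).\tag{7}$$

The first factor has mean at most $e^{4+\Lambda_j}$. By (4), the second has mean at most $e^{2\theta_jN}=e^{576\Lambda_j}$. Given the pool, the $\Delta_r$ are independent. The third factor thus has mean at most $\mathbb Ee^{\theta_jM/2}\le e^{576\Lambda_j}$.

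*Step 3: the population residual.* Let $S'$ be another independent batch. Condition on $H$, the seeds, and the pool of $S$ and $S'$, whose size we call $M'$. The value $h(x)$ depends on $S$ only through its points strictly before $x$. Reveal the coins of the pool in increasing order of location. The values of $\phi_j$ at each location are then fixed before the coins there are revealed. Hence

$$\mathbb E\exp\Big(s_j\sum_{S'}\phi_j-s_j\sum_S\phi_j\Big)\le\mathbb Ee^{s_j^2M'/2}\le e^{2Ns_j^2}\le e^{2\Lambda_j}.$$

Given everything except $S'$, the sum over $S'$ has mean $N\bar{\mathbb E}\phi_j$. By Jensen's inequality,

$$\mathbb E\exp\Big(s_jN\bar{\mathbb E}\phi_j-s_j\sum_S\phi_j\Big)\le e^{2\Lambda_j}.\tag{8}$$

Apply Markov's inequality to the three factors in (7) and to the variable in (8), each with failure probability $e^{-\Lambda_j}=\omega_j\delta/4$. Multiplying the four bounds shows that $s_jN\bar{\mathbb E}\phi_j\le C\Lambda_j$ with probability at least $1-\omega_j\delta$. Divide by $s_jN$ and take a union bound over $j$. ∎

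## B Proofs of Sections 3.1 and 3.2: Reconciliation

**Lemma B.1.** *Let $f,p,y\in\mathcal P$, and evaluate $g_\tau,u_\tau,\Psi_\tau$ at $(f,p)$. Then:*

1. $\|f-y\|_2^2-\|g_\tau-y\|_2^2\ge2d\tau\big(\Psi_\tau-\langle u_\tau,y-p\rangle\big)$.
2. $\Psi_\tau\le\min\{1,\ 1/(2\tau),\ 2\Psi_{2\tau}\}$.
3. $\|f-p\|\le\Psi_\tau+\Gamma^2\tau/2$.
4. *In regression, $g_\tau\ne p$ implies $\Psi_\tau\ge\tau/2$.*

*Proof.* Write $g=g_\tau$ and $u=u_\tau$. The left side of part 1 is $\|g-f\|_2^2+2\langle g-f,y-g\rangle$. By (3), this is at least

$$\|g-f\|_2^2+2d\tau\langle u,g-y\rangle=2d\tau\big(\Psi_\tau-\langle u,y-p\rangle\big).$$

For part 2, evaluate the objective at $f$, at $p$ and at $g_{2\tau}$. For part 3, use the triangle inequality and

$$\|g-f\|\le\frac{\Gamma\|g-f\|_2}{\sqrt d}\le\frac{\|g-f\|_2^2}{2d\tau}+\frac{\Gamma^2\tau}2.$$

In regression the objective is $\|g-f\|^2/(2\tau)+\|g-p\|$. Its minimizer lies on the segment from $f$ to $p$, at distance $\min\{\tau,\|f-p\|\}$ from $f$. This gives part 4. ∎

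**Lemma B.2.** *Suppose $\mu(E)\le\bar\mu$ and $\min\{\alpha,\epsilon\}/(8R)\le\rho\le1$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies the following for all $i,i'\in\{1,2\}$ and $\ell\in\mathcal L$.*

- *(a)* $\mu(E')\le\bar\mu/16$.
- *(b) On $E\setminus E'$, we have $f_i'=b_i'$ and $\|f_1'-f_2'\|\le2\rho$.*
- *(c)* $B(f_i')\le B(f_i)-\frac12\mathbb E\|f_i'(x)-f_i(x)\|_2^2$.
- *(d)* $\bar{\mathbb E}\big[\ell(y,\pi_\ell(b_i'(x)))-\ell(y,\pi_\ell(b_{i'}(x)))\big]\le R(\sigma+\rho)$.

*Proof.* In regression, the Brier test $(i,k)$ has $\Lambda=O((k+1)\ln(1/\delta))$, and there are at most $8m$ decision tests. In classification, $k_{\max}=O(J)$. Each Brier test then has $\Lambda=O(\ln(J/\delta))$, and there are $O(mJ)$ decision tests. By Proposition 3.2 and the choice of $N$, with probability at least $1-\delta/2$ the $\bar{\mathbb E}$-residual is at most $\beta_k$ for each Brier test $(i,k)$ and at most $\sigma$ for each decision test.

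Put $\psi_{i,k}=\bar{\mathbb E}\Psi_{\tau_k}(f_i(x),h(x))$. Since $0\le\Psi\le1$, given $h$ and for $|s|\le1$ we have

$$\mathbb Ee^{sN(\hat\psi_{i,k}-\psi_{i,k})}=\exp\big(N\bar{\mathbb E}[e^{s\Psi}-1-s\Psi]\big)\le e^{Ns^2}.$$

Also $\beta_k\le1$ for $k\le k_{\max}$. Hence $|\hat\psi_{i,k}-\psi_{i,k}|>\beta_k$ has probability at most $2e^{-N\beta_k^2/4}\le\omega_{i,k}\delta$. These probabilities sum to at most $\delta/2$. Assume from now on that all the residual and estimation bounds hold.

By Lemma B.1(2), $\psi_{i,k_{\max}}\le2^{-10}\rho\le\beta_{k_{\max}}$. So the index sought in step 5 exists, and

$$\psi_{i,k_i+1}\le4\beta_{k_i+1},\qquad\text{while}\qquad \psi_{i,k_i}\ge2\beta_{k_i}\ \text{ if }k_i\ge0.\tag{9}$$

(a) Fix $i$ and write $k=k_i$. Let $O_i$ be the set of $x\in E$ for which $(x,h(x))$ is not $(i,k)$-close. If $k\ge0$, then (9) and Lemma B.1(2) give $\psi_{i,k}\le8\beta_{k+1}$. We apply Markov's inequality in three cases.

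- If $k=-1$, Lemma B.1(3) gives $\Psi_{\tau_0}>\rho/2$ on $O_i$. Hence $\mu(O_i)/\bar\mu\le8\cdot2^{-10}$.
- If $k\ge0$ in classification, then $\Psi_{\tau_k}>\rho$ on $O_i$, which gives the same bound.
- If $k\ge0$ in regression, Lemma B.1(4) gives $\Psi_{\tau_k}\ge2^{k-1}\rho$ on $O_i$. Hence $\mu(O_i)/\bar\mu\le2^{-6}\sqrt{k+2}/2^k$.

Each bound is at most $1/32$, and $E'=O_1\cup O_2$.

(b) This follows from the definition of closeness.

(c) If $k_i=-1$, then $f_i'=f_i$. Otherwise put $k=k_i$. Lemma B.1(1), the Brier test $(i,k)$ and (9) give

$$\frac{B(f_i)-B(f_i')}{\bar\mu}\ge2d\tau_k(\psi_{i,k}-\beta_k)\ge d\tau_k\psi_{i,k}\ge\frac12\bar{\mathbb E}\|f_i'-f_i\|_2^2.$$

(d) Let $v$ be the decision test for $(\ell,i,i',k_i)$, evaluated at $(x,h(x))$. The loss difference is $R\langle v,y\rangle$, and

$$\langle v,y\rangle=\langle v,y-h(x)\rangle+\langle v,h(x)-b_i'(x)\rangle+\langle v,b_i'(x)\rangle.$$

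The first term has $\bar{\mathbb E}$-mean at most $\sigma$. The second is at most $\|h(x)-b_i'(x)\|\le\rho$. The third is nonpositive because $\pi_\ell(b_i'(x))$ is a best response to $b_i'(x)$. ∎

### B.1 Proof of Theorem 3.3

Every $\rho_t$ is at least $\min\{\alpha,\epsilon\}/(8R)$. For $t<T_0$ we have $\rho_t\le1/2$. For $T_0\le t<T$ we have $16^t<2R/\epsilon$, so $\rho_t<1/4$.

Each round uses fresh examples, so Lemma B.2 applies conditionally on the earlier rounds. Its part (a) maintains the hypothesis $\mu(E^t)\le16^{-t}$. All rounds succeed except with probability at most $\sum_t\delta_t\le5\delta/16$. Assume that they do.

Part 1 holds by construction. Part 2 is the sum of (c) over the rounds.

For part 3, apply (d) in round 0, where $E^0=\mathcal X$, with the $i'$ that minimizes $L_\ell(f_{i'})$. In later rounds apply it with $i'=i$. Since $\rho_t\le\sigma_t$,

$$L_\ell(b_i^T)\le\min_{i'}L_\ell(f_{i'})+2R\sum_t16^{-t}\sigma_t\le\min_{i'}L_\ell(f_{i'})+\frac\epsilon2.$$

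A point that leaves the region is never changed again. By (b), $f_i^T=b_i^T$ off $E^T$. Loss differences are at most $R$ pointwise, so $L_\ell(f_i^T)-L_\ell(b_i^T)\le R\,16^{-T}\le\epsilon/2$.

For part 4, note that $\mu(E^{T_0})\le\eta$. A point outside $E^{T_0}$ left the region in a round $t<T_0$. There, $\|f_1^T(x)-f_2^T(x)\|\le2\rho_t\le\alpha/R$. For any loss, the two margins in Definition 3.1 are nonnegative, and by (2) their sum is

$$\langle f_1^T(x)-f_2^T(x),\ \ell_{a_2}-\ell_{a_1}\rangle\le\alpha.$$

So this point lies in no disagreement event. ∎

### B.2 Proof of Theorem 3.5

Let $N_t$ be the budget of round $t$. The total number of examples drawn is Poisson with mean $n_0=3\sum_t16^tN_t$. By the choice of $\rho_t$ and $\sigma_t$,

$$16^tN_t\le C\kappa R^2\Big(\frac{4^{-t}\ln(mJ/\delta_t)}{\epsilon^2}+\mathbf 1[t<T_0]\,\frac{16^t\ln(J/\delta_t)}{\alpha^2}\Big).$$

In the first term use $\ln(1/\delta_t)\le\ln(16/\delta)+t$. In the second use $\ln(1/\delta_t)\le\ln(16/\delta)+T_0-t$ and $16^t\le16^{1-(T_0-t)}/\eta$. Both series converge geometrically, so $2n_0$ is at most the stated bound. By the Poisson Chernoff bound, more than $2n_0$ examples are drawn with probability at most $e^{-n_0/3}\le\delta/2$.

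To evaluate the outputs at $x$, compute $f_i^t(x)$, $b_i^t(x)$ and membership in $E^t$ for increasing $t$. Each round requires at most one execution of step 3(a), which evaluates polynomially many tests. The proximal map has a closed form in regression. In classification, it and its multiplier are given by convex quadratic programs of polynomial size. Training performs these evaluations at the sample points. ∎

## C Proofs of Section 4: Lower Bounds

We use the Bretagnolle–Huber inequality: $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$. Suppose two instances differ only in their distributions $\mathcal D,\mathcal D'$, and no output is valid for both. Then, for $\delta\le1/8$,

$$n\,\mathrm{KL}(\mathcal D\|\mathcal D')\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta.\tag{10}$$

Let $\nu=\lfloor d/8\rfloor$ in regression and $\nu=1$ in classification, so that $\nu\ge R/16$. Fix four disjoint blocks $I_1,\dots,I_4$ of $\nu$ coordinates. At least $d/2$ spare coordinates remain. Write $\bar p_j$ for the average of $p$ on $I_j$, and put $\Sigma(p)=\sum_{j\le4}\bar p_j$.

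A linear functional $\phi$ with coefficients in $[-1,1]$ defines a loss with two actions $\pm1$, by taking $\ell_{\pm1}=(\mathbf 1\mp\phi)/2$. When $\phi(p)\ne0$, the best response is its sign and the margin is $|\phi(p)|$. For $K>2$ we append copies of an action, which are never selected. Both constructions use

$$\phi_0(p)=\nu(\bar p_1-\bar p_2).$$

Take $c$ small enough that $\alpha<\nu/64$ and $\gamma:=64\epsilon/\nu\le1/33$.

### C.1 The Cost of Agreement

Let $\mathcal X=\{0,1\}$, with mass $2\eta$ at $x=1$, and let $\mathcal L=\{\phi_0\}$. At $x=0$, the label and both predictions equal $\mathbf 1_{I_1}$. At $x=1$, the label is $\mathbf 1_{I_1}$ or $\mathbf 1_{I_2}$. The first has probability $1/2+\alpha/\nu$ under $\mathcal D_1$ and $1/2-\alpha/\nu$ under $\mathcal D_2$. Let $f_i$ be the conditional mean under $\mathcal D_i$.

By (1), an output valid for $\mathcal D_i$ has $g_i=f_i$. An output valid for both would therefore be $(f_1,f_2)$. But $\phi_0(f_1(1))=2\alpha=-\phi_0(f_2(1))$, so this pair has a disagreement event of mass $2\eta$. Since $\mathrm{KL}(\mathcal D_1\|\mathcal D_2)=O(\eta\alpha^2/\nu^2)$, inequality (10) gives

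$$n=\Omega\Big(\frac{R^2\ln(1/\delta)}{\alpha^2\eta}\Big).\tag{11}$$

### C.2 The Cost of Protecting Decisions

Let $1\le r\le d/2$, and let $x$ be uniform on $\{1,\dots,r\}$. Write $p_{[1]},\dots,p_{[r]}$ for $r$ spare coordinates of $p$. For a hidden vector $z^*\in\{\pm1\}^r$, the distribution $\mathcal D_{z^*}$ gives the labels $\mathbf 1_{I_1},\dots,\mathbf 1_{I_4}$ the conditional probabilities

$$\tfrac14,\quad\tfrac14,\quad\tfrac14+\gamma z_x^*,\quad\tfrac14-\gamma z_x^*.$$

Put $\theta=1/33$. The vector $f_1(x)$ is constant on each block, with values

$$\tfrac14+\theta,\quad\tfrac14-\theta,\quad\tfrac14-\tfrac\theta2,\quad\tfrac14-\tfrac\theta2.$$

It equals $\theta$ at coordinate $[x]$ and zero elsewhere. Obtain $f_2(x)$ by exchanging the first two blocks. Both vectors lie in $\mathcal P$. Define

$$\chi_1(p)=\bar p_1-\bar p_2-\Sigma(p)/16,\qquad\chi_2(p)=\bar p_1-\bar p_2+\Sigma(p)/16,$$

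so that $\chi_i(f_i(x))=0$. The family $\mathcal L$ consists of $\phi_0$ and the functionals

$$\phi_{i,\zeta,z}(p)=\underbrace{\frac\nu2(\bar p_3-\bar p_4)+\gamma\zeta\chi_i(p)}_{F_{i,\zeta}(p)}+\frac\gamma{64r}\sum_{j=1}^rz_jp_{[j]}$$

for $i\in\{1,2\}$, $\zeta\in\{\pm1\}$ and $z\in\{\pm1\}^r$. There are $4\cdot2^r+1$ losses, and all coefficients lie in $[-1,1]$. Neither the losses nor the input predictors depend on $z^*$.

Given an output $(g_1,g_2)$, choose $(i,\zeta)$ by a fixed rule so as to maximize the size of

$$A=\{x:\ |F_{i,\zeta}(g_i(x))|>\gamma/64\}.$$

For $x\in A$, let $\hat z_x$ be the sign of $F_{i,\zeta}(g_i(x))$. Both $A$ and $\hat z$ are functions of the output alone.

**Lemma C.1.** *If the output is valid for $\mathcal D_{z^*}$, then $|A|\ge r/8$, and $\hat z_x\ne z_x^*$ for at most $r/32$ points of $A$.*

*Proof.* For either model and every $x$,

$$\|f_i(x)-f^*(x)\|_2^2=\nu\big(\tfrac52\theta^2+2\gamma^2\big)+\theta^2\le\tfrac{11}2\nu\theta^2.$$

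By (1) and validity, $\mathbb E\|g_i(x)-f^*(x)\|_2^2$ obeys the same bound. Cauchy–Schwarz gives $(\Sigma(p)-1)^2\le4\|p-f^*(x)\|_2^2/\nu$. Hence

$$\Pr[\Sigma(g_i(x))<1/2]\le88\theta^2<1/8.$$

Suppose that $\Sigma(g_i(x))\ge1/2$ and $|\chi_i(g_i(x))|\le1/64$ for both $i$. Then $\phi_0(g_1(x))\ge\nu/64$ and $\phi_0(g_2(x))\le-\nu/64$. All such points lie in one disagreement event, whose mass is at most $\eta\le1/4$.

Thus at least $r/2$ points have $|\chi_i(g_i(x))|>1/64$ for some $i$. Since $\max_\zeta|F_{i,\zeta}|\ge\gamma|\chi_i|$, each of them belongs to one of the four candidates for $A$. This proves $|A|\ge r/8$.

Now take the chosen $(i,\zeta)$ and the loss $\phi=\phi_{i,\zeta,z^*}$. We have

$$\phi(f_i(x))=\frac{\gamma\theta z_x^*}{64r},\qquad\phi(f^*(x))=\nu\gamma z_x^*\pm\frac\gamma{16}.$$

So $f_i$ takes the optimal action $z_x^*$ at every $x$. The other action has conditional excess loss at least $\nu\gamma/2=32\epsilon$. By validity, $g_i$ takes it at no more than $r/32$ points. The last term of $\phi$ has absolute value at most $\gamma/64$ on $\mathcal P$, so the action of $g_i$ at $x\in A$ is $\hat z_x$. ∎

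### C.3 Proof of Theorem 4.1

First take $r=1$, which uses nine losses. By Lemma C.1, no output is valid for both values of $z^*$. The two distributions have divergence $O(\gamma^2)$, so (10) gives

$$n=\Omega\big(R^2\ln(1/\delta)/\epsilon^2\big).\tag{12}$$

Next take

$$r=\min\{\lfloor d/2\rfloor,\ \lfloor\log_2((m-1)/4)\rfloor\}=\Omega(\min\{d,\ln m\}).$$

By Lemma C.1, validity requires $|A|\ge r/8$ and at most $|A|/4$ mismatches on $A$. By Hoeffding's inequality, a fixed output is valid for at most a fraction $e^{-r/64}$ of the vectors $z^*$.

Draw $z^*$ uniformly and compare two experiments. In the first, the examples come from $\mathcal D_{z^*}$. In the second, they come from the distribution $\mathcal D_0$ under which the four labels are equally likely at every $x$. The event that the output is valid for $\mathcal D_{z^*}$ has probability at least $7/8$ in the first experiment. It has probability at most $e^{-r/64}$ in the second, where the output is independent of $z^*$.

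Bounding KL by the $\chi^2$-divergence gives $\mathrm{KL}(\mathcal D_{z^*}\|\mathcal D_0)\le8\gamma^2$. Data processing then yields

$$8n\gamma^2\ge\frac78\cdot\frac r{64}-\ln2.$$

For $r\ge128$ the right side is at least $r/128$, so $n=\Omega(R^2r/\epsilon^2)$. For $r<128$ the same bound follows from (12). Combining it with (11) and (12) proves the theorem. ∎
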